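\documentclass[a4paper,11pt]{article}
\usepackage[margin=26mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opc}{\mathcal{K}}
\newcommand{\per}{\mathcal{E}}
\newcommand{\tmax}{t_{\max}}
\newcommand{\lmax}{\ell_{\max}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Identification of sizes, shapes and kinetics in the CLD-to-PSD problem for spheroids with proportional growth rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

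\begin{document}
\maketitle

\begin{abstract}
We study what the Chord Length Distribution (CLD) reveals about growing spheroidal crystals when neither their shapes nor their kinetics are known. We use the chord model of Brivadis and Sacchelli. Each of finitely many polymorphs has an arbitrary compactly supported joint distribution of lengths and widths, which obeys a two-dimensional population balance. Growth rates are positive, independent of size and proportional to a common function of time, and nuclei appear at a known size. We prove that the exact CLD on any time interval during which the reactor is not empty determines the number of polymorphs and, on that interval, their growth rates, nucleation rates and bivariate Particle Size Distributions (PSDs). Finitely many measurement times do not suffice in general, even if the kinetics are known. We deduce that Back and Forth Nudging converges when the growth rates are known, and that least squares is consistent, under a priori bounds, when they are not.
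\end{abstract}

\noindent\textbf{Keywords:} Particle Size Distribution, Chord Length Distribution, two-dimensional population balance, identifiability, observability.

\section{Introduction}

Many industrial crystals are needles or plates, whose quality depends on two dimensions. Their growth is commonly described by a two-dimensional population balance, in which length and width increase at different rates \cite{Puel,SN}. The quantities of interest are then a bivariate Particle Size Distribution (PSD) and the kinetics that drive it. A standard in situ sensor, the Focused Beam Reflectance Measurement probe, only returns a function of one variable: the Chord Length Distribution (CLD).

Shape information has been extracted from the CLD by numerical fitting. In \cite{Ag15}, one aspect ratio common to all particles is estimated, with a penalty added because the fit alone does not single it out. In \cite{Ag16}, the aspect ratios are supplied by imaging. In \cite{SBSN}, the parameters of two-dimensional kinetics are fitted to CLD and concentration data. Uniqueness theorems in stereology, starting with \cite{Wicksell}, typically require a single known shape \cite{JJV}, or bivariate measurements on spheroids that are all prolate or all oblate \cite{CO}.

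Brivadis and Sacchelli \cite{BS1} had the idea of using growth to separate shapes, which turns the question into an observability problem. They computed the CLD of a randomly oriented spheroid, and proved that a cluster of spheres and a cluster of prolate spheroids can be recovered from their common CLD over a time interval, if their growth rates have constant ratio. In \cite{BS2}, they treated two clusters of spheroids under a geometric condition, allowing size-dependent growth and dissolution. In both works there are two aspect ratios, which are known and do not evolve, and the growth rates are known.

In this paper, we keep the sensor model of \cite{BS1} (section~\ref{sec:cld}), together with its assumptions of size-independent positive growth rates in constant ratios and of a known nucleus size. We drop all prior knowledge of the shapes and of the rates. The reactor contains an unknown number of polymorphs. Each may have a continuum of aspect ratios, prolate and oblate, which change as the crystals grow. Our main result, Theorem~\ref{th:main}, is that the exact CLD of a nonempty reactor on an arbitrarily short time interval determines the whole process on that interval. Theorem~\ref{th:snap} shows that this is a dynamical phenomenon: for known growth rates and without nucleation, a set of measurement times determines every PSD if and only if it is infinite. Section~\ref{sec:rec} derives two convergent reconstruction methods.

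The proof continues the data analytically to large times. There, after rescaling, each seed population concentrates at its growth vector, and its moments of order $n$ are paired with the derivatives of order $n$ of the one-particle CLD at that vector. We show that these derivatives are linearly independent, except at spheres, where the relations are too few to hide a measure. This rests on a closed form of the kernel in terms of the perimeter of an ellipse. The analysis is carried out in appendix~\ref{app}.

\paragraph{Notations.} We set $D=(0,\infty)^2$ and denote by $\mathcal M$ the space of finite signed measures with compact support in $D$. The Dirac mass at $x$ is $\delta_x$, so that $\mu*\delta_y$ is the translate of $\mu$ by $y$. For a polynomial $P(\xi_1,\xi_2)$, we write $P(\nabla)=P(\partial_a,\partial_c)$. Operators such as $(y\cdot\nabla)^n$ always have constant coefficients. The Laplace transform is $\hat h(p)=\int_0^\infty e^{-p\tau}h(\tau)\diff\tau$.

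\section{From bivariate PSD to CLD}\label{sec:cld}

\subsection{From spheroid geometry to equivalent radius}

A spheroid is described by $x=(a,c)\in D$, where $a$ is its equatorial semi-axis and $c$ its polar semi-axis. Its aspect ratio is $\eta=c/a$. In the model of \cite{BS1}, the axis $e=(\sin\theta\cos\phi,\sin\theta\sin\phi,\cos\theta)$ is uniform on the unit sphere, and the probe cuts the shadow of the particle at a uniform height. The probability of a chord shorter than $\ell$ is then \cite[section 2]{BS1}
\begin{equation}\label{eq:ker}
k(\ell,x)=1-\E\sqrt{\Big(1-\frac{\ell^2}{4\rho_x^2}\Big)_+},
\qquad
\frac{a^2}{\rho_x^2}=\frac{\cos^2\phi}{\cos^2\theta+\eta^2\sin^2\theta}+\sin^2\phi .
\end{equation}
Thus the particle has the CLD of a sphere of random radius $\rho_x$, which we call its \emph{equivalent radius}.

The second formula in \eqref{eq:ker} reads $\rho_x^2/a^2=1+(\eta^2-1)e_1^2/(1+(\eta^2-1)e_2^2)$. Write $e_1=(1-e_2^2)^{1/2}\cos\beta$, where $e_2\in[-1,1]$ and $\beta\in[0,2\pi]$ are uniform and independent. Then
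\begin{equation}\label{eq:rho}
\rho_x^2=a^2\sin^2\beta+V\cos^2\beta,
\qquad
\frac1V=\frac{e_2^2}{a^2}+\frac{1-e_2^2}{c^2}.
\end{equation}
In particular, $\rho_x$ lies between $a$ and $c$. Let
\[
\per(\rho,c)=\frac2\pi\int_0^{\pi/2}\sqrt{\rho^2\sin^2\omega+c^2\cos^2\omega}\diff\omega ,
\]
so that $2\pi\per(\rho,c)$ is the perimeter of the ellipse with semi-axes $\rho$ and $c$.

\begin{proposition}\label{prop:dens}
If $a\neq c$, then $\rho_x$ has the density
\begin{equation}\label{eq:dens}
\kappa(\rho;a,c)=\frac{a\,\per(\rho,c)}{\rho\sqrt{(c^2-a^2)(\rho^2-a^2)}}
\qquad\text{for $\rho$ strictly between $a$ and $c$.}
\end{equation}
\end{proposition}

\begin{proof}
Since $e_2^2=a^2(c^2-V)/(V(c^2-a^2))$, the variable $V$ has density
$\frac12ac^2V^{-3/2}\big((c^2-a^2)(c^2-V)\big)^{-1/2}$ between $a^2$ and $c^2$. Given $V$, the variable $\rho_x^2$ has the arcsine density $\pi^{-1}\big((\rho^2-a^2)(V-\rho^2)\big)^{-1/2}$. We integrate over $V$ between $\rho^2$ and $c^2$ by setting $V=\rho^2\sin^2\omega+c^2\cos^2\omega$. This gives
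\[
\kappa=2\rho\cdot\frac{ac^2}{\pi\sqrt{(c^2-a^2)(\rho^2-a^2)}}\int_0^{\pi/2}V^{-3/2}\diff\omega .
\]
The substitution $\tan\omega=(c/\rho)\tan\omega'$ shows that the last integral is $\pi\per(\rho,c)/(2\rho^2c^2)$.
\end{proof}

\subsection{From spheroid distribution to chord moments}

The cumulative CLD of $\mu\in\mathcal M$ is
\[
(\opc\mu)(\ell)=\int_D k(\ell,x)\diff\mu(x),\qquad \ell\geq0 .
\]
As in \cite[section 4.2]{BS1}, the number of chords per particle is constant in time and is absorbed in $\mu$. For $\varphi$ continuous on $(0,\infty)$ and $s\geq0$, let
\[
M[\varphi](x)=\E\,\varphi(\rho_x),\qquad M_s(x)=\E\,\rho_x^s .
\]
The function $M_s$ is homogeneous of degree $s$. If $|\arg a|,|\arg c|<\pi/6$, then $1/V$ and $\rho_x^2$ in \eqref{eq:rho} have positive real parts, and $|V|\leq2\max(|a|,|c|)^2$. Hence $M_s$ extends holomorphically to this product of sectors, where it is $O(|x|^s)$.

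\begin{lemma}\label{lem:mom}
For $\mu\in\mathcal M$, the following are equivalent: \emph{(i)} $\opc\mu=0$; \emph{(ii)} $\int M_s\diff\mu=0$ for all $s\geq0$; \emph{(iii)} $\int M[\varphi]\diff\mu=0$ for all continuous $\varphi$.
\end{lemma}

\begin{proof}
By \eqref{eq:ker}, $k(\cdot,x)$ is the distribution function of $2\rho_xW$, where $W$ is independent of $\rho_x$ and $\sqrt{1-W^2}$ is uniform on $[0,1]$. So $\int\ell^s\diff(\opc\mu)(\ell)=\E\big((2W)^s\big)\int M_s\diff\mu$, and (i) implies (ii). By Weierstrass' theorem, (ii) implies (iii). By \eqref{eq:ker}, (iii) implies (i).
\end{proof}

\section{Identifiability for the multi-shape CLD-to-PSD problem}\label{sec:id}

\subsection{Population balance}

Consider $N$ polymorphs on a time window $[0,\tmax]$. The two semi-axes of a crystal of polymorph $i$ grow at the rates given by the vector $f(t)g_i$. We call $g_i\in D$ the \emph{growth vector}. The common factor $f$, which accounts for supersaturation, is measurable and lies between two positive constants. Only the products $fg_i$ matter, so we normalize the \emph{clock}
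\[
\tau(t)=\int_0^tf(t')\diff t'\qquad\text{by}\qquad\tau(\tmax)=1 .
\]
Nuclei of polymorph $i$ appear at a nonnegative rate $B_i\in L^1(0,\tmax)$, with semi-axes $x_i=x^*(g_i)$. The map $x^*:D\to D$ is known and continuous, and depends only on the direction of its argument. For instance, it may be constant. The seeds are described by nonnegative measures $\psi_{i,0}\in\mathcal M$. The population balance is
\begin{equation}\label{eq:pbe}
\frac{\partial\psi_i}{\partial t}+f(t)\,g_i\cdot\nabla\psi_i=B_i(t)\,\delta_{x_i},\qquad\psi_i(0)=\psi_{i,0},
\end{equation}
with solution
\[
\psi_i(t)=\psi_{i,0}*\delta_{\tau(t)g_i}+\int_0^tB_i(t')\,\delta_{x_i+(\tau(t)-\tau(t'))g_i}\diff t' .
\]
The sensor measures
\[
Q(t,\cdot)=\sum_{i=1}^N\opc\psi_i(t).
\]

Polymorphs with the same growth vector obey the same equation and are counted as one. Accordingly, we call \emph{process} a list $\big(N,f,(g_i,B_i,\psi_{i,0})_{1\leq i\leq N}\big)$ as above in which the $g_i$ are distinct, every polymorph occurs ($\psi_i(\tmax)\neq0$), and the reactor is not empty for $t>0$.

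The model of \cite{BS1}, with growth rates in constant ratio, is the case where $g_i$ is parallel to $(1,\eta_i)$, the nucleus is $r_{\min}(1,\eta_i)$, and $\psi_{i,0}$ is carried by the ray $c=\eta_ia$. Here the seeds are arbitrary, and every crystal off that ray changes shape as it grows.

\subsection{Identification of the process}

\begin{theorem}\label{th:main}
Let $\tmax>0$ and fix the nucleus map $x^*$. If two processes have the same cumulative CLD $Q(t,\cdot)$ for all $t\in[0,\tmax]$, then they have the same number $N$ of polymorphs, the same $f$ almost everywhere and, up to relabeling, the same growth vectors $g_i$, nucleation rates $B_i$ and bivariate PSDs $\psi_i(t)$, $t\in[0,\tmax]$.
\end{theorem}

No genericity assumption is made. Growth vectors may be parallel, may share a component, or may lie on the diagonal. The theorem rests on the following linear observability result, written in the clock variable and proved in appendix~\ref{app}.

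\begin{theorem}\label{th:obs}
Let $g_1,\dots,g_N\in D$ be distinct, let $x_1,\dots,x_N\in D$ and let $\tau_1>0$. Given $\mu_i\in\mathcal M$ and real-valued $u_i\in L^1(0,\tau_1)$, set
\begin{equation}\label{eq:lin}
\mu_i^\tau=\mu_i*\delta_{\tau g_i}+\int_0^\tau u_i(\sigma)\,\delta_{x_i+(\tau-\sigma)g_i}\diff\sigma .
\end{equation}
If $\sum_i\opc\mu_i^\tau=0$ for all $\tau\in[0,\tau_1]$, then $\mu_i=0$ and $u_i=0$ for all $i$.
\end{theorem}

The solution of \eqref{eq:pbe} has the form \eqref{eq:lin}, with $u_i(\tau(t))=B_i(t)/f(t)$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We mark the second process with tildes. The point is to show that the two clocks agree.

Since the $\psi_i(t)$ are nonnegative, the largest point in the support of the CLD at time $t>0$ is twice the maximum of $\max(a,c)$ over the support of $\sum_i\psi_i(t)$. The seeds of polymorph $i$, if any, contribute to this maximum two affine functions of $\tau(t)$ with positive slopes. Its nuclei contribute two more, namely the coordinates of the oldest nucleus, once nucleation has started. Hence the largest chord is a piecewise affine function of $\tau(t)$, with finitely many pieces and positive slopes. The same holds with $\tilde\tau(t)$. Therefore there are times $0=t_0<\dots<t_m=\tmax$ and numbers $\lambda_j>0$ such that $\tilde\tau-\lambda_j\tau$ is constant on $[t_{j-1},t_j]$.

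Restart both processes at a time $t\in[t_{j-1},t_j)$ and use the clock $\tau-\tau(t)$ until time $t_j$. The second process then has growth vectors $\lambda_j\tilde g_i$ and nuclei $x^*(\tilde g_i)=x^*(\lambda_j\tilde g_i)$. Subtract it from the first and group the terms with the same growth vector. Such terms have the same nucleus, so the difference has the form \eqref{eq:lin}, and Theorem~\ref{th:obs} applies. Denoting by $|\cdot|$ the total mass, we obtain in particular
\begin{equation}\label{eq:mass}
\sum_{i=1}^N|\psi_i(t)|\,g_i=\lambda_j\sum_{i=1}^{\tilde N}|\tilde\psi_i(t)|\,\tilde g_i .
\end{equation}
By continuity, \eqref{eq:mass} also holds at $t=t_j$. For $0<j<m$, it thus holds at $t_j$ with both $\lambda_j$ and $\lambda_{j+1}$, and the sums are nonzero. So all the $\lambda_j$ are equal, and the normalization gives $\tilde\tau=\tau$.

We now apply Theorem~\ref{th:obs} to the difference of the two processes on the whole window. For each growth vector, the two processes have the same seeds and the same nucleation rate, a missing polymorph counting as zero. Since every polymorph occurs, the two sets of growth vectors coincide.
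\end{proof}

\begin{remark}
The theorem fails if the nucleus sizes are unknown as well. Take $\tmax=1$, $f=1$, and identify $\sigma>0$ with the point $\sigma g$ of a fixed ray. Consider two polymorphs with speeds $1$ and $2$, nucleation rates $1$ and $2$, nuclei at $1$ and $2$, and seed densities $\mathbf 1_{[1,3]}$ and $\mathbf 1_{[2,3]}$. The total density is $\mathbf 1_{[1,3+t]}+\mathbf 1_{[2,3+2t]}$. It does not change if the two polymorphs exchange their nuclei and their seeds.
\end{remark}

\subsection{Which measurement times are needed}

\begin{theorem}\label{th:snap}
Fix $f$ and distinct growth vectors $g_1,\dots,g_N$, and assume that there is no nucleation. Let $\mathcal T\subset[0,\tmax]$.
\begin{enumerate}
\item If $\mathcal T$ is infinite, then $(Q(t,\cdot))_{t\in\mathcal T}$ determines all the $\psi_{i,0}$.
\item If $\mathcal T$ is finite, then every nonempty open set $\Omega\subset D$ carries a nonzero $\chi\in C_c^\infty(\Omega)$ such that adding a multiple of $\chi$ to $\psi_{1,0}$ leaves $(Q(t,\cdot))_{t\in\mathcal T}$ unchanged.
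\end{enumerate}
\end{theorem}

In the second case, if $\psi_{1,0}$ has a density bounded below by a positive constant on $\Omega$, then small multiples of $\chi$ preserve nonnegativity.

\begin{proof}
Let $\mu_i$ be the differences between two families of seeds with the same data. The function $\tau\mapsto\sum_i\int M_s(x+\tau g_i)\diff\mu_i(x)$ is analytic near $[0,1]$. If $\mathcal T$ is infinite, it has infinitely many zeros in $[0,1]$ and vanishes identically. Lemma~\ref{lem:mom} and Theorem~\ref{th:obs} give the first statement.

For the second, we construct a differential operator that annihilates every $M_s$. Let $A=a^2<C=c^2$. By \eqref{eq:dens}, $M_s=a(c^2-a^2)^{-1/2}Z_s$, where
\[
Z_s=\frac12\int_0^\infty z^{s/2-1}v_z(A)\,y_z(C)\diff z,
\qquad v_z=\frac{\mathbf 1_{A<z}}{\sqrt{z-A}},
\qquad y_z=\per(\sqrt z,\sqrt C)\,\mathbf 1_{C>z}.
\]
Since $\per(\sqrt z,\sqrt C)=\sqrt z\,{}_2F_1(-\frac12,\frac12;1;1-C/z)$, the hypergeometric equation gives
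\[
C\,\partial_C\big((z-C)\,\partial_Cy_z\big)+\tfrac14y_z=0 .
\]
This holds in the sense of distributions, because the factor $z-C$ cancels the Dirac mass in $\partial_Cy_z$. Multiply by $v_z$, write $z-C=(z-A)+(A-C)$ and apply $\partial_A$, using $\partial_A((z-A)v_z)=-\frac12v_z$. We find that $v_zy_z$, and hence $Z_s$, is annihilated by
\[
\partial_A\circ\Big(C\,\partial_C\circ(A-C)\,\partial_C+\tfrac14\Big)-\tfrac12C\,\partial_C^2 .
\]
Conjugating by $a(c^2-a^2)^{-1/2}$, returning to $(a,c)$ and clearing denominators, we get a nonzero operator $L$ with polynomial coefficients, independent of $s$, such that $LM_s=0$ for $a<c$. By analyticity, $LM_s=0$ on $D$.

For $t\in\mathcal T$, a translate $L_t$ of $L$ annihilates all the functions $M_s(\cdot+\tau(t)g_1)$. Differential operators with polynomial coefficients form a Noetherian domain, so finitely many nonzero elements have a nonzero common left multiple (Ore's property, see \cite[chapters 1 and 2]{MR}). Let $\Lambda$ be such a multiple of the $L_t$, and let $\Lambda^\top$ be its formal transpose. Choose $\chi_0\in C_c^\infty(\Omega)$ with $\chi=\Lambda^\top\chi_0\neq0$. Then $\int M_s(x+\tau(t)g_1)\chi(x)\diff x=0$ for all $s\geq0$ and $t\in\mathcal T$, and Lemma~\ref{lem:mom} concludes.
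\end{proof}

\section{Two reconstruction methods}\label{sec:rec}

In this section, $\lmax$ exceeds all the chord lengths that can occur in the class of models under consideration, and $Y=L^2(0,\lmax)$.

\subsection{Back and Forth Nudging for known growth rates}

Suppose that $f$ and the distinct vectors $g_i$ are known, and that the seeds have square integrable densities on a known compact set $\Omega\subset D$. The unknown is $z=(\psi_{i,0},B_i)_i$ in $X=(L^2(\Omega)\times L^2(0,\tmax))^N$. We have $Q(t,\cdot)=\mathcal C(t)z$, where $\mathcal C(t):X\to Y$ is bounded and depends continuously on $t$. We use Back and Forth Nudging \cite{AB,RTW,BASG}, as in \cite{BS1}, but written along the characteristics. For a gain $\nu>0$, one iteration solves
\[
\dot\zeta=-\nu\,\mathcal C(t)^*\big(\mathcal C(t)\zeta-Q(t,\cdot)\big)
\]
from $0$ to $\tmax$, and then the same equation with $-\nu$ in place of $\nu$ from $\tmax$ back to $0$.

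\begin{proposition}
With exact data, for every gain $\nu>0$ and every initial guess, the iterates converge to $z$ in the norm of $X$.
\end{proposition}

\begin{proof}
Given observability, the argument is standard (compare \cite{Haine,BASG}). Let $U$ be the forward propagator of the error $\varepsilon=\zeta-z$ from $0$ to $\tmax$. The backward propagator is $U^*$, so $n$ iterations multiply the error by $(U^*U)^n$. Along the forward equation,
\[
\|\varepsilon(0)\|^2-\|U\varepsilon(0)\|^2=2\nu\int_0^{\tmax}\|\mathcal C(t)\varepsilon(t)\|^2\diff t .
\]
Hence $0\leq U^*U\leq1$. If $U^*U\varepsilon(0)=\varepsilon(0)$, then $\mathcal C(t)\varepsilon(t)=0$ for all $t$. In that case $\varepsilon$ is constant, and it vanishes by Theorem~\ref{th:obs}. By the spectral theorem, $(U^*U)^n$ tends to $0$ strongly.
\end{proof}

\subsection{Least squares for unknown growth rates}

Fix an integer $R$. Let $\mathcal P_R$ be the set of lists $(f,(g_i,B_i,\psi_{i,0})_{1\leq i\leq R})$ such that $1/R\leq f\leq R$, $\int f=1$, $0\leq B_i\leq R$, $g_i\in[1/R,R]^2$, and $\psi_{i,0}$ is a nonnegative measure on $[1/R,R]^2$ of mass at most $R$. Repeated growth vectors and empty polymorphs are allowed. The measure
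\[
\Psi(t)=\sum_i\psi_i(t)\otimes\delta_{g_i}
\]
records the sizes, shapes and growth vectors of the crystals, regardless of labels.

\begin{proposition}
Assume that the true process, completed with empty polymorphs, belongs to $\mathcal P_R$. Let $Q^n$ be noisy data with $Q^n\to Q$ in $L^2(0,\tmax;Y)$. For each $n$, some element of $\mathcal P_R$ has a CLD at minimal distance from $Q^n$. For any choice of these minimizers, their clocks converge uniformly to $\tau$, and their measures $\Psi^n(t)$ converge weakly to $\Psi(t)$ for every $t$.
\end{proposition}

\begin{proof}
With the weak-$*$ topologies on $f$, $B_i$ and $\psi_{i,0}$, the set $\mathcal P_R$ is compact and metrizable. Along a convergent sequence, the clocks converge uniformly and the measures $\Psi(t)$ converge weakly. Since $k$ is continuous and bounded, the CLDs converge in $L^2(0,\tmax;Y)$. So minimizers exist. Their CLDs are within $2\|Q^n-Q\|$ of $Q$, so each of their limit points has CLD $Q$. After merging equal growth vectors and deleting empty polymorphs, such a limit point is a process. By Theorem~\ref{th:main}, it is the true one.
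\end{proof}

\section{Conclusion}

For spheroids with size-independent positive growth rates in constant ratios and nuclei of known size, the time-resolved CLD determines the polymorphs, their kinetics and their joint distributions of size and shape. With exact data, no prior knowledge of the aspect ratios is needed. Since the window is arbitrary, the result applies to any phase of a batch during which these assumptions hold.

Our results give no rate of stability, and the use of analytic continuation suggests a strong sensitivity to noise. We have not treated growth ratios that vary throughout the window, the size-dependent growth and dissolution allowed for two shapes in \cite{BS2}, or sensor models in which larger particles are detected more often \cite{Ag15}.

\appendix

\section{Observability analysis}\label{app}

This appendix is devoted to Theorem~\ref{th:obs}. We use Euler's identity: if $h$ is smooth and homogeneous of degree $\sigma$, then
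\begin{equation}\label{eq:euler}
(g\cdot\nabla)^jh(g)=\sigma(\sigma-1)\cdots(\sigma-j+1)\,h(g).
\end{equation}

We also need some classical facts on $\per$. It is symmetric and homogeneous of degree one, and its defining integral is analytic in $(\rho,c)$ for $\Re\rho>0$ and $c>0$. The expansion of the complete elliptic integral of the second kind \cite[19.12.2]{DLMF} gives, for $0<\rho<c$,
\begin{equation}\label{eq:log}
\per(\rho,c)=\per_0(\rho,c)-\frac{\rho^2}{\pi c}\,F\Big(\frac{\rho^2}{c^2}\Big)\log\rho,
\qquad F={}_2F_1\big(\tfrac12,\tfrac32;2;\cdot\big).
\end{equation}
Here $\per_0$ is analytic in $(\rho,c)$ for complex $\rho$ with $|\rho|<c$, and is real for real $\rho$. The $j$-th Taylor coefficient of $F$ is positive and asymptotic to $2/(\pi j)$. Hence, as $z\to1^-$,
\begin{equation}\label{eq:F}
F(z)\sim-\frac2\pi\log(1-z),\qquad F^{(j)}(z)\sim\frac{2\,(j-1)!}{\pi(1-z)^j}\quad(j\geq1).
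\end{equation}

\subsection{Independence of the derivatives of the kernel}

The first lemma serves for growth vectors on the diagonal.

\begin{lemma}\label{lem:sphere}
Let $\gamma_m=\frac1{m!}\partial_c^mM_{m-1}(1,1)$ for $m\geq1$. There exists $m_0\geq1$ such that $\gamma_m\neq0$ for all $m>m_0$.
\end{lemma}

\begin{proof}
In \eqref{eq:dens}, put $a=1$, $c=1+\delta$ and $\rho=1+\lambda\delta$. By homogeneity of $\per$, for small $\delta$,
\[
M_s(1,1+\delta)=\int_0^1(1+\lambda\delta)^s\,G\Big(\lambda,\frac{\delta}{1+\lambda\delta}\Big)\frac{\diff\lambda}{\sqrt\lambda},
\qquad
G(\lambda,\zeta)=\frac{(1-\lambda\zeta)\,\per\big(1+(1-\lambda)\zeta,1\big)}{\sqrt{2+(1-2\lambda)\zeta}\,\sqrt{2-\lambda\zeta}} .
\]
Take $s=m-1$ and expand $G$ in powers of $\zeta$. The power $\zeta^j$ produces $\delta^j(1+\lambda\delta)^{m-1-j}$. This is a polynomial of degree less than $m$ if $j<m$, and is $O(\delta^{m+1})$ if $j>m$. Therefore $\gamma_m$ is the $m$-th Taylor coefficient at $0$ of the single function
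\[
H(\zeta)=\int_0^1G(\lambda,\zeta)\frac{\diff\lambda}{\sqrt\lambda}.
\]

Let $|\zeta|\leq6/5$. Both radicands in $G$ have real part at least $4/5$. The point $z=1+(1-\lambda)\zeta$ satisfies $\Re z>0$ or $|z|^2\leq11/25$, and it lies in $(-\infty,0]$ only if $\zeta\in[-6/5,-1]$. By \eqref{eq:log}, $H$ is holomorphic and bounded in the disc of radius $6/5$ slit along this segment, with complex conjugate boundary values on the two sides of the slit. Moreover,
\[
\Im\per(z+i0,1)=-z^2F(z^2)<0\qquad\text{for }-1<z<0 .
\]
For $\zeta\in(-6/5,-1)$, the other factors of $G$ are positive, and $z<0$ when $\lambda$ is small. Thus $\Im H(\zeta+i0)<0$ on this interval. By Cauchy's formula,
\[
\gamma_m=\frac1\pi\int_{-6/5}^{-1}\frac{\Im H(\zeta+i0)}{\zeta^{m+1}}\diff\zeta+O\big((5/6)^m\big).
\]
The integrand has constant sign. Restricting it to $(-11/10,-1)$ shows that the modulus of the integral is at least a positive constant times $(10/11)^m$, which dominates the error term.
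\end{proof}

\begin{proposition}\label{prop:indep}
Let $g_i=(a_i,c_i)\in D$, $1\leq i\leq N$, be distinct. Let $P_i$ be homogeneous polynomials of degree $n\geq0$, possibly zero, such that
\[
\sum_{i=1}^NP_i(\nabla)M_s(g_i)=0\qquad\text{for all }s>n .
\]
\begin{enumerate}
\item If $a_i\neq c_i$, then $P_i=0$.
\item If $a_i=c_i$, then $P_i(\nabla)M_s(g_i)=0$ for all $s\geq0$. Moreover, written in the variables $(g_i\cdot\xi,\xi_2)$, the polynomial $P_i$ has degree at most $m_0$ in $\xi_2$.
\end{enumerate}
In particular (case $n=0$), the functions $s\mapsto M_s(g_i)$ are linearly independent on $(0,\infty)$.
\end{proposition}

\begin{proof}
Define distributions $T_i$ on $(0,\infty)$ by $\langle T_i,\varphi\rangle=P_i(\nabla)M[\varphi](g_i)$. By \eqref{eq:rho}, $T_i$ has order at most $n$ and is supported in the closed interval $I_i$ with endpoints $a_i$ and $c_i$. The function $s\mapsto\sum_i\langle T_i,\rho^s\rangle$ is entire and vanishes for $s>n$. So all the moments of $\sum_iT_i$ vanish, and $\sum_iT_i=0$.

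Write $\kappa=w\per/\rho$, with $w(\rho;a,c)=a\,|(c^2-a^2)(\rho^2-a^2)|^{-1/2}$. The logarithmic derivatives of $w$ are rational. If $a_i\neq c_i$, Leibniz' rule shows that in the interior of $I_i$, the distribution $T_i$ is the function
\begin{equation}\label{eq:R}
P_i(\nabla)\kappa(\rho;g_i)=\frac{w(\rho;g_i)}{\rho}\,R_i(\rho),
\qquad
R_i(\rho)=\sum_{j=0}^nr_{i,j}(\rho)\,\partial_c^j\per(\rho,c_i),
\end{equation}
where the $r_{i,j}$ are rational functions with no poles other than $\pm a_i$. In particular, $R_i$ is meromorphic in the half-plane $\Re\rho>0$.

\medskip\noindent\textbf{Step 1: Separating the growth vectors.}
We show that $R_i=0$ whenever $a_i\neq c_i$. Let $I$ be an open interval containing none of the $a_j$ and $c_j$. On $I$, the functions \eqref{eq:R} with $I\subset I_i$ sum to zero. Fix $a>0$ and continue this identity along a loop in the right half-plane that winds once around $a$ and around no other $a_j$. The terms with $a_i=a$ change sign, and the others are unchanged. Hence
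\begin{equation}\label{eq:group}
\sum_{i:\ a_i=a,\ I\subset I_i}w(\rho;g_i)R_i(\rho)=0\qquad\text{on }I .
\end{equation}
The indices with $a_i=a$ have distinct values of $c_i$. Among those with $c_i>a$, take the one with the largest $c_i$, and choose $I$ just below $c_i$. Then \eqref{eq:group} has a single term, so $R_i=0$. We continue by induction in decreasing order of $c_i$. The indices with $c_i<a$ are treated in the same way, in increasing order.

\medskip\noindent\textbf{Step 2: Growth vectors off the diagonal.}
Fix $i$ with $a_i\neq c_i$ and drop the index. Suppose that $P\neq0$. Let $m$ be its degree in $\xi_2$, and let $b\neq0$ be the coefficient of $\xi_1^{n-m}\xi_2^m$. Then $r_j=0$ for $j>m$, and $r_m=b\,w^{-1}\partial_a^{n-m}w$. Insert \eqref{eq:log} in the identity $R=0$. Since $\log\rho$ is not meromorphic at $0$, its coefficient vanishes:
\[
\sum_{j=0}^mr_j(\rho)\,\partial_c^j\Big(\frac1cF\Big(\frac{\rho^2}{c^2}\Big)\Big)=0
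\qquad\text{for }0<\rho<c,\ \rho\neq a .
\]
Let $\rho\to c^-$. The $r_j$ are regular at $c$. By \eqref{eq:F}, the factor multiplying $r_j$ has exact order $(c-\rho)^{-j}$ for $j\geq1$, and $|\log(c-\rho)|$ for $j=0$. It follows that $r_m(c)=0$. On the other hand, $w(c;a,c)=a/|c^2-a^2|$, and for every $j\geq0$,
\[
\partial_a^j\,\frac a{c^2-a^2}=\frac{j!}2\left(\frac1{(c-a)^{j+1}}-\frac{(-1)^j}{(c+a)^{j+1}}\right)\neq0,
\]
because $|c-a|<c+a$. So $r_m(c)\neq0$, a contradiction. This proves the first statement.

\medskip\noindent\textbf{Step 3: Growth vectors on the diagonal.}
The remaining $T_i$ are supported at distinct points and sum to zero, so each of them vanishes. Fix such an index and drop it. If $P\neq0$, write $P=\sum_{j=0}^mb_j(g\cdot\xi)^{n-j}\xi_2^j$ with $b_m\neq0$. By \eqref{eq:euler},
\[
0=P(\nabla)M_s(g)=\sum_{j=0}^mb_j\,\partial_c^jM_s(g)\prod_{l=j}^{n-1}(s-l)\qquad\text{for all }s\geq0 .
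\]
If $m\geq1$, take $s=m-1$. The product vanishes for $j<m$ and does not vanish for $j=m$. So $\partial_c^mM_{m-1}(g)=0$, which by homogeneity means $\gamma_m=0$. Lemma~\ref{lem:sphere} gives $m\leq m_0$.
\end{proof}

\subsection{Continuation to large times}

\begin{lemma}\label{lem:laplace}
Let $g\in D$, let $n\geq0$ be an integer and let $s>n$. As $p\to0^+$, uniformly for $x$ in compact subsets of $D$,
\[
\int_0^\infty e^{-p\tau}M_s(x+\tau g)\diff\tau
=\sum_{j=0}^n\frac{\Gamma(s-j+1)}{j!}\,(x\cdot\nabla)^jM_s(g)\,p^{j-s-1}+O(p^{n-s}).
\]
\end{lemma}

\begin{proof}
Since $M_s(x+\tau g)=\tau^sM_s(g+x/\tau)$, Taylor's formula shows that this function differs from $\sum_{j\leq n}\tau^{s-j}(x\cdot\nabla)^jM_s(g)/j!$ by $O(\tau^{s-n-1})$ for $\tau\geq1$. The difference is bounded for $\tau\leq1$. It remains to integrate against $e^{-p\tau}$.
\end{proof}

From now on, the hypotheses of Theorem~\ref{th:obs} are in force. For $\tau\geq0$, set
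\[
S[\varphi](\tau)=\sum_{i=1}^N\int_DM[\varphi](x+\tau g_i)\diff\mu_i(x),
\qquad
h_i[\varphi](\tau)=M[\varphi](x_i+\tau g_i),
\]
and write $S_s$ and $h_{i,s}$ when $\varphi(\rho)=\rho^s$. By Lemma~\ref{lem:mom}, for every continuous $\varphi$,
\begin{equation}\label{eq:volterra}
S[\varphi]+\sum_{i=1}^Nh_i[\varphi]*u_i=0
\end{equation}
on $[0,\tau_1]$, where $(h*u)(\tau)=\int_0^\tau h(\tau-\sigma)u(\sigma)\diff\sigma$. The $u_i$ are only assumed integrable, but \eqref{eq:volterra} forces them to be analytic.

\begin{proposition}\label{prop:cont}
Each $u_i$ agrees almost everywhere with the restriction of a real analytic function on $[0,\infty)$ of at most exponential growth, still denoted by $u_i$. Its Laplace transform extends to a meromorphic function on $\mathbb C$ that is holomorphic at $0$. For all $s\geq0$,
\begin{equation}\label{eq:hat}
\hat S_s+\sum_{i=1}^N\hat h_{i,s}\,\hat u_i=0\qquad\text{on }\{\Re p>0\}.
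\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal A$ be the set of functions that, for some $\varepsilon,C>0$, are holomorphic and bounded by $Ce^{C|\tau|}$ on the convex set $\{\tau\in\mathbb C:\operatorname{dist}(\tau,[0,\infty))<\varepsilon\}$. It is stable under differentiation and under convolution along the segment $[0,\tau]$. If $h,v\in\mathcal A$, the equation $u+h*u=v$ has a unique solution in $L^1(0,\tau_1)$, given by the Neumann series. This series belongs to $\mathcal A$, since $|h^{*j}(\tau)|\leq C^je^{C|\tau|}|\tau|^{j-1}/(j-1)!$. By the holomorphic extension of $M_s$, the functions $S_s$ and $h_{i,s}$ belong to $\mathcal A$ and grow polynomially.

By Proposition~\ref{prop:indep}, there are $s_1,\dots,s_N>0$ such that the matrix $(M_{s_j}(g_i))_{i,j}$ is invertible. By Lemma~\ref{lem:laplace},
\begin{equation}\label{eq:lead}
\frac{p^{s_j+1}}{\Gamma(s_j+1)}\,\hat h_{i,s_j}(p)\longrightarrow M_{s_j}(g_i)\qquad\text{as }p\to0^+ .
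\end{equation}
Let $d\in\mathcal A$ be the determinant of $(h_{i,s_j})_{i,j}$ for the convolution product. Then $\hat d=\det(\hat h_{i,s_j})$, so by \eqref{eq:lead} there is $p_1>0$ with $\hat d(p_1)\neq0$. In particular, $d$ has a finite order of vanishing $m\geq0$ at $0$. Cramer's rule, applied to \eqref{eq:volterra} with the exponents $s_j$, gives $d*u_i=v_i$ on $[0,\tau_1]$ for some $v_i\in\mathcal A$. Differentiating $m+1$ times,
\[
d^{(m)}(0)\,u_i+d^{(m+1)}*u_i=v_i^{(m+1)}\qquad\text{almost everywhere on }(0,\tau_1).
\]
So $u_i$ extends to an element of $\mathcal A$. By analyticity, \eqref{eq:volterra} then holds on $[0,\infty)$ for $\varphi=\rho^s$, $s\geq0$. By Lemma~\ref{lem:mom}, it holds there for all continuous $\varphi$.

If $\varphi$ has compact support, so do $S[\varphi]$ and $h_i[\varphi]$, because $\rho_x\geq\min(a,c)$. Their Laplace transforms are therefore entire. By monotone convergence, we can choose compactly supported approximations $\varphi_j$ of $\rho^{s_j}$ such that $\det\big(\widehat{h_i[\varphi_j]}(p_1)\big)\neq0$. Taking Laplace transforms in \eqref{eq:volterra} for large $\Re p$ and solving, we obtain each $\hat u_i$ as a quotient of entire functions.

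Identity \eqref{eq:hat} holds for large $\Re p$, hence for $\Re p>0$ by continuation. Take $s=s_j$ in it and multiply by $p^{s_j+1}/\Gamma(s_j+1)$. As $p\to0^+$, the matrix of the resulting system has an invertible limit by \eqref{eq:lead}, and its right-hand side is bounded by Lemma~\ref{lem:laplace}. So the $\hat u_i$ have no pole at $0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:obs}}

For $\xi\in\mathbb C^2$ with $|g_i\cdot\xi|$ small, define
\[
\Phi_i(\xi)=\int_De^{x\cdot\xi}\diff\mu_i(x)+e^{x_i\cdot\xi}\,\hat u_i(g_i\cdot\xi).
\]
Formally, this is the moment generating function of the seeds together with the future nuclei, placed upstream of $x_i$ as in \cite[section 4.1]{BS1}. Write $\hat u_i(p)=\sum_j\lambda_{i,j}p^j$ near $0$. The homogeneous part of degree $n$ of $\Phi_i$ is
\[
P_{i,n}(\xi)=\int_D\frac{(x\cdot\xi)^n}{n!}\diff\mu_i(x)+\sum_{j=0}^n\lambda_{i,j}\,(g_i\cdot\xi)^j\,\frac{(x_i\cdot\xi)^{n-j}}{(n-j)!}.
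\]

Let $s>n$ and expand \eqref{eq:hat} as $p\to0^+$ with Lemma~\ref{lem:laplace}. The coefficient of $p^{n-s-1}$ must vanish:
\begin{multline*}
\sum_{i=1}^N\bigg(\frac{\Gamma(s-n+1)}{n!}\int_D(x\cdot\nabla)^nM_s(g_i)\diff\mu_i(x)\\
+\sum_{j=0}^n\lambda_{i,j}\frac{\Gamma(s-n+j+1)}{(n-j)!}\,(x_i\cdot\nabla)^{n-j}M_s(g_i)\bigg)=0 .
\end{multline*}
The function $(x_i\cdot\nabla)^{n-j}M_s$ is homogeneous of degree $s-n+j$. By \eqref{eq:euler}, applying $(g_i\cdot\nabla)^j$ to it multiplies its value at $g_i$ by $\Gamma(s-n+j+1)/\Gamma(s-n+1)$. After division by $\Gamma(s-n+1)$, the identity becomes
\[
\sum_{i=1}^NP_{i,n}(\nabla)M_s(g_i)=0\qquad\text{for all }n\geq0\text{ and }s>n .
\]

We claim that $\Phi_i=0$ near the origin for every $i$. If $g_i$ is off the diagonal, this is the first statement of Proposition~\ref{prop:indep}. Suppose that $g_i=(a_i,a_i)$, and use the variables $p=g_i\cdot\xi$ and $q=\xi_2$. For $x=(a,c)$ we have $x\cdot\xi=ap/a_i+(c-a)q$. So for fixed small $p$, the function $\Phi_i$ is entire in $q$ and bounded on the imaginary axis. By the second statement of Proposition~\ref{prop:indep}, it is a polynomial of degree at most $m_0$ in $q$. Hence it does not depend on $q$, and $P_{i,n}=b_n(g_i\cdot\xi)^n$ for some constants $b_n$. The same statement and \eqref{eq:euler} then give $b_n\,s(s-1)\cdots(s-n+1)\,a_i^s=0$ for all $s\geq0$. So $b_n=0$, which proves the claim.

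Finally, choose $y\in\R^2$ with $g_i\cdot y=1$. The identity $\Phi_i(py)=0$ reads
\[
\hat u_i(p)=-\int_De^{-p\,(x_i-x)\cdot y}\diff\mu_i(x).
\]
It holds near $0$, hence on $\mathbb C$ since $\hat u_i$ is meromorphic. The right-hand side is the two-sided Laplace transform of a compactly supported measure on $\R$. By injectivity of the Fourier transform on a vertical line far to the right, $u_i(\tau)$ vanishes for large $\tau$. Since $u_i$ is analytic on $[0,\infty)$, it vanishes identically. Then $\Phi_i=0$ says that all the moments of $\mu_i$ vanish, and $\mu_i=0$ because its support is compact. \qed

\end{document}
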